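# Cross-validation of variable bandwidth estimators for arbitrary bounded densities, and their global bias under light tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study leave-one-out cross-validation for the two-stage form of Abramson's estimator, with a smooth, compactly supported kernel that is positive at the origin. The global bandwidth, the pilot bandwidth (at most 1) and the sensitivity exponent are chosen together. For every bounded density in every dimension, the resulting $L^2$ error almost surely exceeds the smallest attainable one by at most $O\{n^{-1/2}(\log n)^c\}$. Neither smoothness nor positivity of the density is assumed, and no weight function is needed. The ratio of the two errors tends to 1 if the global bandwidth is kept below a negative power of $\log n$. For spherically symmetric kernels and unweighted error this limit can be dropped, subject to a moment condition in dimensions one and two. We also find the integrated squared bias of the univariate ideal estimator under von Mises-type conditions, which allow normal, exponential and bounded tails. For normal data its minimum mean integrated squared error over small bandwidths has order $n^{-4/5}(\log n)^{3/10}$, which is worse than that of a fixed bandwidth estimator.

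*Key words and phrases.* Cross-validation, integrated squared error, oracle inequality, square root law, variable bandwidth.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with density $f$ on $\mathbb R^p$, and let the kernel $K$ be a probability density. Abramson [1] proposed giving $X_i$ the bandwidth $hf(X_i)^{-1/2}$. This yields the ideal estimator

$$\hat f(x)=\frac1{nh^p}\sum_{i=1}^n f(X_i)^{p/2}K\{(x-X_i)f(X_i)^{1/2}/h\}.\tag{1.1}$$

In practice $f$ is replaced by a pilot estimator $\tilde f(x)=(ng^p)^{-1}\sum_iK\{(x-X_i)/g\}$, and the exponent $1/2$ may be replaced by a sensitivity parameter $\gamma$ (Silverman [16]). The two-stage estimator is then

$$\check f(x)=\frac1n\sum_{i=1}^n\sigma_i^{-p}K\Big(\frac{x-X_i}{\sigma_i}\Big)1(|x-X_i|\le A),\qquad \sigma_i=h\tilde f(X_i)^{-\gamma}.\tag{1.2}$$

Here $A\in(0,\infty]$ is fixed, and $A=\infty$ gives the usual form.

Hall [11] proved two global theorems about these estimators. The first states that, for $p=1$ and analytic densities with tails like $|x|^{-\alpha}$, the tails determine the integrated squared bias of $\hat f$ once $\alpha\ge7/2$. The second justifies cross-validation for $\check f$ with $\gamma=1/2$. It requires a compactly supported weight, near whose support $f$ has four derivatives and is bounded away from zero. It also requires the orders $h\asymp n^{-1/(p+8)}$ and $g\asymp n^{-1/(p+4)}$ to be prescribed.

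Terrell and Scott [19] found that the pointwise bias of $\hat f$ has order $(h/\log h)^2$ for normal data. McKay [14] and Hall, Hu and Marron [12] gave modifications which restore the order $h^4$. Giné and Sang [9] and Nakarmi and Sang [15] analyzed two-stage versions on sets where $f$ is bounded away from zero, and van Lieshout [20] proposed a bandwidth selector based on a different criterion. For estimators that are linear in the empirical distribution, cross-validation is well understood [5, 6, 10, 13]. In particular, Stone [18] proved it optimal for the fixed bandwidth estimator at every bounded density. We know of no corresponding result for the nonlinear estimator (1.2).

We extend both of Hall's theorems. Section 2 gives a single formula for the tail-driven bias when $p=1$. It covers sufficiently regular power tails with $\alpha>7/2$, lighter tails and finite endpoints. Hall observed that the rate of $\hat f$ approaches the fixed bandwidth rate $n^{-4/5}$ as $\alpha\to\infty$. The formula shows that for tails lighter than exponential the rate is strictly worse than $n^{-4/5}$.

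Section 3 contains our main result, an oracle inequality for cross-validation at every bounded density. It needs no compactly supported weight, no smoothness or positivity of $f$, and no knowledge of the orders of the bandwidths. It holds uniformly in $h>0$, $g\le1$ and $\gamma\in[0,1]$, and its remainder is smaller than Hall's by a power of $n$ in his setting.

The proof does not expand $\tilde f$ about $f$, which is impossible in the tails. We show instead that $\check f$ reacts little to the addition of one or two observations, whatever the configuration of the data. The covering argument used for this comes from nonparametric regression [8, 17]. The use of such stability to study cross-validation goes back to work in learning theory; see [4], and [2] for second differences.

## 2. Integrated squared bias of the ideal estimator

Let $p=1$, and let $K$ be a bounded symmetric density vanishing outside $[-1,1]$. Suppose that $f$ is positive and five times continuously differentiable on an interval $(x_-,x_+)$, finite or not, and zero elsewhere. As $x\to x_\pm$, assume that $f(x)\to0$, that $f'(x)\ne0$, and that $a=2f/|f'|$ satisfies

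$$\pm a'(x)\to\xi_\pm\in(-\infty,4/7),\qquad f^{(k)}(x)=O\{f(x)a(x)^{-k}\},\quad k\le5.\tag{2.1}$$

The first requirement is a von Mises condition of the kind used in extreme value theory [7]. A tail like $|x|^{-\alpha}$ has $\xi=2/\alpha$. Normal, exponential and Weibull upper tails have $\xi=0$. A density which vanishes like the $k$th power of the distance to a finite endpoint has $\xi=-2/k$.

For a positive function $\sigma$ on an interval $J$, and $G\subseteq J$, define

$$B_\sigma[G](x)=\int_G\sigma(y)^{-3}K\Big\{\frac{x-y}{\sigma(y)}\Big\}dy-\sigma(x)^{-2}1_G(x),\qquad B_\sigma=B_\sigma[J].$$

With $s=f^{-1/2}$ we have $E\hat f-f=h^2B_{hs}$. Let $\sigma_\xi(z)=(1+\xi z)^{1/\xi}$ on $\{1+\xi z>0\}$, with $\sigma_0(z)=e^z$, and put

$$\beta_\xi=B_{\sigma_\xi},\qquad b(\xi)=\int\beta_\xi^2.$$

For small $h$ the equation $h|s'|=1$ has a unique root $l_\pm$ near $x_\pm$. Put $r_\pm=a(l_\pm)$.

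**Theorem 2.1.** *We have $0<b(\xi)<\infty$ for all $\xi<4/7$. Under the conditions above, as $h\to0$,*

$$\int\Big[E\hat f(x)-f(x)-h^2\sum_\pm r_\pm^{-2}\beta_{\xi_\pm}\Big\{\pm\frac{x-l_\pm}{r_\pm}\Big\}\Big]^2dx=o\{h^4(r_+^{-3}+r_-^{-3})\}.\tag{2.2}$$

*If $\xi_+\le0$ and $\xi_-\le0$, then*

$$\int(E\hat f-f)^2\sim h^4\{b(\xi_+)r_+^{-3}+b(\xi_-)r_-^{-3}\}.\tag{2.3}$$

**Remark 2.1.** Hall's conditions with $\alpha>7/2$ imply (2.1), by interpolation between his assumptions on $f^{-2}$ and on its sixth derivative. In that case $h^4r_\pm^{-3}\asymp h^{2(2\alpha-1)/(\alpha-2)}$, which is his order. We do not reconsider $\alpha\le7/2$.

His estimator includes the factor $1\{|x-X_i|\le(1+|x|)\log h^{-1}\}$, and Theorem 2.1 holds with it too. The factor equals 1 in step (ii) below, preserves the bound in step (iii), and tends to 1 almost everywhere in step (iv).

**Remark 2.2.** The integrated variance is $(nh)^{-1}\int K^2\int f^{3/2}-n^{-1}\int(E\hat f)^2$. Let $m_n$ be the minimum mean integrated squared error over $h\le h_0$, where $h_0$ is a small constant. If $\xi_\pm\le0$, then (2.3) gives the following.

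- If $f'/f\to0$ at both ends, then $n^{4/5}m_n\to0$.
- If $|f'/f|\to\infty$ at either end, then $n^{4/5}m_n\to\infty$.

For the standard normal density, $r_\pm\sim(\log h^{-1})^{-1/2}$, so that

$$\int(E\hat f-f)^2\sim2b(0)h^4(\log h^{-1})^{3/2},\qquad m_n\asymp n^{-4/5}(\log n)^{3/10}.$$

For the density proportional to $(1-x^2)_+^k$, $k>0$, the integrated squared bias has order $h^{(4k+2)/(k+2)}$.

**Proof of Theorem 2.1.** Put $\sigma=hs$. We describe the upper end and omit the subscript $+$; the lower end is symmetric. Constants $C$ do not depend on $h$ or $\varepsilon$.

*(i) Decomposition.* Near $x_+$ we have $\sigma'=\sigma/a$ and $(\log\sigma')'=(1-a')/a$. Hence

$$\frac{d\log\sigma'}{d\log\sigma}\to1-\xi>0,\qquad\frac{d\log a}{d\log\sigma'}\to\rho=\frac\xi{1-\xi}\in(-1,4/3).$$

So $\sigma'$ increases to infinity. Also $r=h^{-\rho+o(1)}$, which gives $h^4=o(r^{-3})$.

Let $\sigma'(y_t)=t$, so that $y_1=l$. Integration gives, locally uniformly in $t>0$,

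$$\frac{a(y_t)}r\to t^\rho,\qquad\frac{\sigma(y_t)}r\to t^{1+\rho},\qquad\frac{y_t-l}r\to\frac1{1-\xi}\int_1^tu^{\rho-1}du.\tag{2.4}$$

The limits are the values of $1+\xi z$, $\sigma_\xi(z)$ and $z$ at the point where $\sigma_\xi'(z)=t$.

At a finite endpoint $a\to0$, because $\log s$ diverges. Alter $a$ on a compact set so that it is positive and Lipschitz throughout $J=(x_-,x_+)$. By (2.1), the functions $S_x(z)=s\{x+a(x)z\}/s(x)$ are bounded away from zero on a fixed neighborhood of $z=0$. They and their first five derivatives are bounded there, uniformly in $x$.

Fix a small $\varepsilon>0$. For fixed $t$ and small $h$, the set $U_t=\{|\sigma'|\le t\}$ is an interval on which $\sigma/a\le t$. The bounds on $S_x$ show that $[x-2\sigma(x),x+2\sigma(x)]\subseteq U_{2t}$ whenever $x\in U_t$ and $t\in\{\varepsilon/4,\varepsilon/2,\varepsilon\}$. In particular, $B_\sigma[U_{\varepsilon/2}]$ vanishes off $U_\varepsilon$. Therefore $B_\sigma=B_1+B_2+B_3$, where

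$$B_1=1_{U_\varepsilon}B_\sigma[U_{2\varepsilon}],\qquad B_3=B_\sigma[J\setminus U_{1/\varepsilon}],$$

$$B_2=1_{\mathbb R\setminus U_\varepsilon}B_\sigma[U_{2\varepsilon}\setminus U_{\varepsilon/2}]+B_\sigma[U_{1/\varepsilon}\setminus U_{2\varepsilon}].$$

*(ii) Bound for $B_1$.* Let $x\in U_\varepsilon$ and $|u|\le1$. The map $y\mapsto y+u\sigma(y)$ is increasing on $U_{2\varepsilon}$ and takes the value $x$ there. Substituting $u=(x-y)/\sigma(y)$ gives

$$B_1(x)=\sigma(x)^{-2}\int K(u)\big[\Psi\{u\sigma(x)/a(x)\}-1\big]du.$$

Here $\Psi(v)=S_x(z)^{-2}\{1+vS_x'(z)\}^{-1}$, where $z=z(v)$ solves $z+vS_x(z)=0$.

The fourth derivative of $\Psi$ is uniformly bounded near 0. Writing $s_k=S_x^{(k)}(0)$, the two factors of $\Psi$ are

$$1+2s_1v+(s_1^2-s_2)v^2+O(v^3)\quad\text{and}\quad1-s_1v+(s_1^2+s_2)v^2+O(v^3).$$

Their product has no term in $v^2$. As $K$ is symmetric, $|B_1|\le C\sigma^2a^{-4}$.

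Near $x_+$ we have $(\sigma^4a^{-7})'=(4-7a')\sigma^4a^{-8}$, and $4-7\xi>0$. So for small $h$ the upper end contributes to $\int B_1^2$ at most

$$C\varepsilon^4a(y_\varepsilon)^{-3}\le C\varepsilon^{4-3\rho}r^{-3}.$$

The compact central part contributes $O(h^4)=o(r^{-3})$.

*(iii) Bound for $B_3$.* Minkowski's inequality gives

$$\|B_\sigma[G]\|_2\le\|K\|_2\int_G\sigma^{-5/2}+\Big(\int_G\sigma^{-4}\Big)^{1/2}.$$

For $k\ge2$ we have $(a\sigma^{-k})'=(a'-k)\sigma^{-k}\le-\sigma^{-k}$ near $x_+$. Hence $\int_{y_t}^{x_+}\sigma^{-k}\le t^{-k}a(y_t)^{1-k}$. Taking $t=1/\varepsilon$, we see that the upper end contributes at most $C\varepsilon^{4+3\rho}r^{-3}$ to $\int B_3^2$.

*(iv) Limit of $B_2$.* The function $B_2$ is the sum of an upper and a lower part. Evaluate the upper part at $x=l+rz$ and multiply it by $r^2$. The result is the same expression formed from $\sigma(l+r\,\cdot)/r$.

By (2.4), the ranges of integration converge to compact subintervals of $\{1+\xi z>0\}$, on which $\sigma(l+r\,\cdot)/r\to\sigma_\xi$ uniformly. Dilation is continuous in $L^2$. So, by Minkowski's inequality, the rescaled upper part converges in $L^2$ to the term $B_2$ formed from $\sigma_\xi$.

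Steps (i)–(iii) apply also to $\sigma_\xi$, with $a(z)=1+\xi z$, $r=1$ and only one end. Both exponents $4\pm3\rho$ are positive. Hence $\beta_\xi\in L^2$, and the term $B_2$ for $\sigma_\xi$ tends to $\beta_\xi$ as $\varepsilon\to0$. Letting $h\to0$ and then $\varepsilon\to0$ proves (2.2).

*(v) Conclusion.* If $\xi\ne0$, the integral term of $\beta_\xi$ has positive mass outside $\{1+\xi z>0\}$. This is because $\sigma_\xi(y)$, divided by the distance from $y$ to the boundary, is unbounded. If $\xi=0$, the mass of that term on $(x,\infty)$ is at least

$$C^{-1}\int_{\log x+C}^\infty e^{-2y}dy,$$

which exceeds $\int_x^\infty e^{-2y}dy$ for large $x$. In both cases $b(\xi)>0$.

If $\xi_\pm\le0$, then $a=o(|x|)$ at an infinite endpoint and $a\to0$ at a finite one. Thus $r_\pm=o(l_+-l_-)$, and the two normalized terms in (2.2) are asymptotically orthogonal. This gives (2.3). □

## 3. Cross-validation for the two-stage estimator

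The suitable values of $h$ and $\gamma$ thus depend on features of $f$ that are not known in advance. We now show that cross-validation needs no such knowledge. Let $p\ge1$, and assume the following.

- The density $f$ is bounded.
- The weight $w\ge0$ is bounded and measurable, with $\int fw>0$. The choice $w\equiv1$ is allowed.
- The kernel $K$ is a twice continuously differentiable density on $\mathbb R^p$ which vanishes outside the unit ball, and $K(0)>0$.

Index (1.2) by $\theta=(g,h,\gamma)\in\Theta=(0,1]\times(0,\infty)\times[0,1]$. Let $\check f_j$ be the same estimator, pilot included, computed from the $n-1$ observations other than $X_j$. Define

$$W(\theta)=\int(\check f-f)^2w,\qquad I=\int\check ffw,\qquad\hat I=\frac1n\sum_j\check f_j(X_j)w(X_j).$$

The cross-validation criterion is $\hat J(\theta)=\int\check f^2w-2\hat I$.

Write $P$ and $P_n$ for the true and empirical distributions, and put

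$$D(\theta)=\hat I-I-(P_n-P)(fw).$$

Then $\hat J=W-2D$, up to a term that does not depend on $\theta$. Let $\Theta_n$ be any nonempty subset of $\Theta$, possibly random. Let $\hat\theta\in\Theta_n$ satisfy $\hat J(\hat\theta)\le\inf_{\Theta_n}\hat J+n^{-1}$.

**Theorem 3.1.** *There is a constant $c$, depending only on $p$, for which the following holds with $\eta_n=n^{-1/2}(\log n)^c$. With probability 1, for all sufficiently large $n$,*

$$|D(\theta)|\le\eta_n\{W(\theta)^{1/2}+W(\theta)\}+\eta_n^2\qquad\text{for all }\theta\in\Theta.\tag{3.1}$$

*Consequently, with probability 1,*

$$W(\hat\theta)^{1/2}\le\{1+O(\eta_n)\}\inf_{\Theta_n}W^{1/2}+O(\eta_n).\tag{3.2}$$

**Theorem 3.2.** *With probability 1, $W(\hat\theta)/\inf_{\Theta_n}W\to1$ in each of the following cases.*

*(a) We have $h\le(\log n)^{-2c-1}$ throughout $\Theta_n$.*

*(b) The set $\Theta_n$ is arbitrary, $w\equiv1$, $A=\infty$, and $K$ is spherically symmetric. If $p\le2$, assume also that $E|X_1|^\zeta<\infty$ for some $\zeta>2-p$.*

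**Remark 3.1.** In the setting of Hall's Theorem 3.1, his formula (3.6) gives $W=O(n^{-8/(p+8)})$, and he proves $D=o(n^{-8/(p+8)})$. Inequality (3.1) improves the remainder by the factor $n^{-p/(2p+16)}(\log n)^c$. The only assumptions that we add to his are $K(0)>0$ and global boundedness of $f$. We use the same truncation $A$ in $\check f$ and $\check f_j$, reading the $Ah$ in his display for $\check f_j$ as $A$.

**Remark 3.2.** If $\Theta_n=\Theta$, then $\inf W$ is bounded, and (3.2) becomes

$$W(\hat\theta)^{1/2}\le\inf_\Theta W^{1/2}+O(\eta_n).$$

For $A=\infty$ the family contains all fixed bandwidth estimators with kernel $K$, at $\gamma=0$. So, up to $O(\eta_n)$ in $L^2$ error, the cross-validated estimator is never worse than the best of these. By Remark 2.2, the ideal square root law lacks this property.

**Remark 3.3.** We do not know whether the moment condition in (b) can be removed. For $p=1$ it just excludes the Cauchy density. For that density all the coefficients in the pointwise bias expansion of $\hat f$ vanish, since they are multiples of $(f^{1-k})^{(2k)}$, $k\ge1$.

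**Proof of Theorem 3.1.** Constants $C$ may depend on $f$, $K$, $w$ and $A$, but not on $n$ or $\theta$. In steps (i)–(v), $\theta$ is fixed. Put $\|\phi\|_w^2=\int\phi^2w$ and $\|Z\|_{(q)}=(E|Z|^q)^{1/q}$.

For nonrandom $z$, write $Z\prec z$ if

$$\|Z\|_{(q)}\le C(q\log n)^{c'}z\qquad\text{for all }q\ge2,\ n\ge3,\ \theta\in\Theta,$$

where $c'$ depends only on $p$. This relation is preserved by sums and products. It is also preserved by maxima over polynomially many variables, as one sees on replacing $q$ by $\max(q,\log n)$.

Let $\mathcal X$ be the sample and $\mathcal X'=\{X_1',\dots,X_n'\}$ an independent copy. Denote the pooled sample by $Y_1,\dots,Y_{2n}$. For a statistic $Z$, let $Z^{(i)}$ be its value when $X_i'$ replaces $X_i$. Theorem 2 of Boucheron, Bousquet, Lugosi and Massart [3], with Jensen's inequality, gives

$$\|Z-EZ\|_{(q)}\le4q^{1/2}\Big\|\Big\{\sum_i(Z-Z^{(i)})^2\Big\}^{1/2}\Big\|_{(q)},\qquad q\ge2.\tag{3.3}$$

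We also use the Efron–Stein inequality in the form ([3], (3.6))

$$\operatorname{var}Z\le\sum_iE(Z-Z_i)^2,$$

valid for any $Z_i$ that does not depend on $X_i$.

*(i) Notation and local counts.* For a finite set $S$ put

$$\kappa(y,z)=\frac{K\{(y-z)/g\}}{K(0)},\qquad N_S(y)=\sum_{z\in S}\kappa(y,z).$$

For $y\in S$ we have $N_S(y)\ge1$. Hence removing another point from $S$ changes $N_S(y)$ by at most a constant factor. Define

$$\nu=\max(1,ng^p),\qquad\tau=h\Big\{\frac{ng^p}{K(0)\nu}\Big\}^\gamma\le Ch,\qquad v=\frac1{n\tau^p}.$$

We use $(g,\tau,\gamma)$ as the parameter. Let $\psi(x,N)=\sigma^{-p}K(x/\sigma)1(|x|\le A)$, where $\sigma=\tau(\nu/N)^\gamma$, and put

$$F_S=n^{-1}\sum_{y\in S}\psi\{\cdot-y,N_S(y)\}.$$

Then $\check f=F_{\mathcal X}$. Write $\mathcal X_j=\mathcal X\setminus\{X_j\}$ and $F_j=F_{\mathcal X_j}$. We obtain $\check f_j$ from $F_j$ by multiplying each $N$, and the whole sum, by $n/(n-1)$.

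An *atom* with centre $y$ and scale $\sigma$ is a function

$$x\mapsto\sigma^{-p}L\{(x-y)/\sigma\}1(|x-y|\le A),$$

where $L$ is $K$ or $K_1(z)=pK(z)+z\cdot\nabla K(z)$. Note that $\int K_1=0$. The function $\psi$ is an atom, $N\partial_N\psi$ is $\gamma$ times an atom, and $|N^2\partial_N^2\psi|\le C\sigma^{-p}$.

Let $\Lambda\ge1$ be the least number with the following two properties.

- Every ball of radius $t\in\{g,\tau\}$ contains at most $\Lambda(1+nt^p)$ of the $Y_m$.
- $N_{\mathcal X'}(X_m)\le\Lambda N_{\mathcal X}(X_m)$ for all $m\le n$.

Then $\Lambda\prec1$. For the first property, a ball containing $Y_m$ lies in the ball of radius $2t$ about $Y_m$. Given $Y_m$, the number of other points there is binomial with mean at most $Cnt^p$. For the second, condition on $X_m$. Then $N_{\mathcal X'}(X_m)$ and $N_{\mathcal X}(X_m)-1$ are sums of $n$ and $n-1$ bounded independent variables with a common law. Bernstein's inequality bounds $N_{\mathcal X'}(X_m)$ by $C\{N_{\mathcal X}(X_m)+x\}$ with probability at least $1-2e^{-x}$.

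All values of $N$ below lie in $[1,C\min(n,\Lambda\nu)]$. So all scales satisfy

$$\tau/\{C\min(n,\Lambda)\}\le\sigma\le n\tau.$$

Call an atom *admissible* if its scale satisfies this and its centre is some $Y_m$. Let $\phi_m^*(x)$ be the supremum of $|\phi(x)|$ over admissible atoms $\phi$ centred at $Y_m$. Then

$$\phi_m^*(x)\le C\Lambda^p(\tau+|x-Y_m|)^{-p}1(|x-Y_m|\le n\tau).$$

A ball of radius $t\ge\tau$ contains at most $C\Lambda(t/\tau)^p(1+n\tau^p)$ of the $Y_m$. Summing over dyadic shells, we obtain

$$\sup_x\frac1n\sum_m\phi_m^*(x)\prec1+v,\qquad\sup_x\frac1{n^2}\sum_m\phi_m^*(x)^2\prec v+v^2.\tag{3.4}$$

In particular,

$$\|F_j\|_\infty\prec1+v,\qquad\|\check f_j-F_j\|_\infty\prec(1+v)/n.\tag{3.5}$$

*(ii) The effect of adding observations.* Choose $r_0>0$ so that $\kappa(y,z)\ge1/2$ when $|y-z|\le r_0g$. Partition $\mathbb R^p$ into cubic cells of diameter $r_0g$. A point $y\in S$ whose cell holds $k$ points of $S$ has $N_S(y)\ge k/2$. A ball of radius $g$ meets at most $C$ cells. Hence, for every $S$ and $z$,

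$$\sum_{y\in S}\frac{\kappa(y,z)}{N_S(y)}\le C.\tag{3.6}$$

Write $S+z$ for $S\cup\{z\}$, and put $d_zF_S=F_{S+z}-F_S$. Then

$$n\,d_zF_S=\psi\{\cdot-z,N_{S+z}(z)\}+\sum_{y\in S}\int_0^{\kappa(y,z)}\partial_N\psi\{\cdot-y,N_S(y)+t\}\,dt.\tag{3.7}$$

This is a mixture of atoms, with weight 1 at centre $z$ and weight at most $\kappa(y,z)/N_S(y)$ at centre $y$. By (3.6) the total weight is at most $C$. Thus, for $S=\mathcal X_i$ and $z\in\{X_i,X_i'\}$,

$$\|d_zF_S\|_1\le C/n,\qquad\|d_zF_S\|_w\prec(v/n)^{1/2},\qquad\|d_zF_S\|_\infty\prec v.\tag{3.8}$$

Put $\Delta_i=\check f-\check f^{(i)}=d_{X_i}F_{\mathcal X_i}-d_{X_i'}F_{\mathcal X_i}$. Then $n\Delta_i$ is a signed mixture of admissible atoms. Let $a_{im}$ be its total weight at centre $Y_m$. We have $\sum_ma_{im}\le C$. For $m\le n$,

$$\sum_ia_{im}\le1+C\,\frac{N_{\mathcal X}(X_m)+N_{\mathcal X'}(X_m)}{N_{\mathcal X}(X_m)}\le C\Lambda,\tag{3.9}$$

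and for $m>n$ this sum equals 1.

Let $\ell$ be a point evaluation, or integration against an $L^2$ function. Let $\ell_m^*$ be the supremum of $|\ell(\phi)|$ over admissible atoms centred at $Y_m$. The Cauchy–Schwarz inequality gives

$$\sum_i\ell(\Delta_i)^2\le C\Lambda n^{-2}\sum_m(\ell_m^*)^2.\tag{3.10}$$

We also need second differences. Let $U=\mathcal X_i$, $z\in\{X_i,X_i'\}$ and $x\in U$. Differencing (3.7) once more gives

$$n\|d_xd_zF_{U\setminus\{x\}}\|_\infty\le C\Big(\frac\Lambda\tau\Big)^p\Big\{\frac{\kappa(z,x)}{N_{U+z}(z)}+\frac{\kappa(x,z)}{N_U(x)}+\sum_{y\in U}\frac{\kappa(y,z)\kappa(y,x)}{N_U(y)^2}\Big\}.$$

The three terms come from the kernels centred at $z$, at $x$ and at the remaining points. Summed over $x\in U$, each is at most $C$, by the definition of $N$ and (3.6). Therefore

$$\sum_{x\in U}\|d_xd_zF_{U\setminus\{x\}}\|_\infty\prec v.\tag{3.11}$$

*(iii) A lower bound for $M=EW$.* We claim that

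$$v\le C(M+n^{-1}).\tag{3.12}$$

It is enough to prove $v\le CM$ for $\tau\le\tau_0$, where $\tau_0>0$ is a constant.

Choose a set $G$ with $P(G)>0$ on which $w$ is bounded away from zero. Take a grid of cubes $Q_k$ of side $\lambda\tau$. For a function or signed measure $\phi$, let $\Pi\phi$ be the sequence of its masses on the sets $G\cap Q_k$. For a random sequence, let var denote the sum of the variances of the coordinates. By the Cauchy–Schwarz inequality,

$$M\ge C^{-1}(\lambda\tau)^{-p}\operatorname{var}(\Pi\check f).$$

Since $f$ is bounded, $\operatorname{var}(\Pi P_n)\ge P(G)/(2n)$ when $\lambda\tau$ is small. It therefore suffices to choose $\lambda$ and $\tau_0$ so that

$$\operatorname{var}\{\Pi(\check f-P_n)\}\le P(G)/(8n).\tag{3.13}$$

The atoms centred at $X_m$ in the mixtures $n\,d_{X_i}F_{\mathcal X_i}$ have scale at most $C\tau\max\{1,\nu/N_{\mathcal X}(X_m)\}$. Let $\omega_m$ be the supremum, over atoms $\phi$ with this centre and such a scale, of the $\ell^1$ norm of

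$$\Pi\Big(\phi-\varepsilon_{X_m}\int L\Big).$$

Here $\varepsilon_y$ is the unit mass at $y$, and $L$ is the kernel of $\phi$. Clearly $\omega_m\le C$.

Apply the Efron–Stein inequality coordinatewise, with $Z_i$ obtained by deleting $X_i$ from both $F_{\mathcal X}$ and $P_n$. In (3.7) the first term has $\int L=1$ and all the others have $\int L=0$. The weights now have row and column sums at most $C$, because $\mathcal X'$ does not enter (3.9). Hence

$$\operatorname{var}\{\Pi(\check f-P_n)\}\le Cn^{-2}\sum_mE\omega_m=Cn^{-1}E\omega_1.$$

Let $R\ge1$ and let $b$ be large. The scale at $X_1$ can exceed $b\tau$ only if $N_{\mathcal X}(X_1)<C\nu/b$. This is impossible when $\nu=1$. When $\nu=ng^p$, the ball $\{|x|\le R\}$ meets at most $C(R/g)^p$ of the cells of step (ii). It therefore contains at most $CR^pn/b$ observations with so small a value of $N_{\mathcal X}$. By symmetry, the probability of the event is at most $P(|X_1|>R)+CR^p/b$.

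By averaging over translations, we may position the grid so that $X_1$ lies within $b\tau$ of a face with probability at most $2pb/\lambda$. Outside these two events, and provided $b\tau\le A$,

$$\omega_1\le C\sup_{\sigma\le b\tau}\sigma^{-p}\int_{|x-X_1|\le\sigma}|1_G(x)-1_G(X_1)|\,dx.$$

By the Lebesgue density theorem and bounded convergence, the mean of the right side tends to zero as $\tau\to0$. Choosing $R$, $b$, $\lambda$ and $\tau_0$ in that order makes $E\omega_1$ as small as we wish, uniformly in $n$, $g$ and $\gamma$. This proves (3.13), and hence (3.12).

*(iv) Concentration of $W$.* Put $\delta(t)=n^{-1/2}(t^{1/2}+t)+n^{-1}$. We show that

$$W-M\prec\delta(M).\tag{3.14}$$

By (3.3) and (3.8), $W^{1/2}-EW^{1/2}\prec v^{1/2}$. Hence $W\prec M+v$.

Next, $W-W^{(i)}=2\ell(\Delta_i)-\|\Delta_i\|_w^2$, where $\ell(\phi)=\int\phi e$ and $e=(\check f-f)w$. Let $He$ be the Hardy–Littlewood maximal function of $e$, so that $\int(He)^2\le C\int e^2\le CW$.

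If $|x-Y_m|\le\tau$, an admissible atom with centre $Y_m$ and scale $\sigma$ is supported in the ball of radius $C\Lambda\sigma$ about $x$. Thus $\ell_m^*\le C\Lambda^pHe(x)$. Square this, average over such $x$, and sum over $m$. We get

$$\sum_m(\ell_m^*)^2\le C\Lambda^{2p+1}\tau^{-p}(1+n\tau^p)W=C\Lambda^{2p+1}n(1+v)W.$$

Now (3.3), (3.8) and (3.10) give

$$W-M\prec n^{-1/2}\{(1+v)^{1/2}(M+v)^{1/2}+v\}.$$

Together with (3.12), this proves (3.14).

*(v) Bound for $D$.* Put $\mu=EF_j$, which does not depend on $j$. Define

$$Q_x\phi=\phi(x)w(x)-P(\phi w),\qquad Z=\sum_jQ_{X_j}(F_j-\mu).$$

As $F_j$ is independent of $X_j$, we have $EZ=0$. Direct substitution shows that

$$D=\frac Zn+(P_n-P)\{(\mu-f)w\}+\frac1n\sum_jP\{(F_j-\check f)w\}+\frac1n\sum_j\{(\check f_j-F_j)w\}(X_j).$$

The third term is $O(n^{-1})$ by (3.8). The fourth is $\prec(1+v)/n$ by (3.5). By (3.8) and (3.5),

$$\|\mu-f\|_w\prec M^{1/2}+(v/n)^{1/2},\qquad\|\mu-f\|_\infty\prec1+v.$$

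So Bernstein's inequality shows that the second term is $\prec(M/n)^{1/2}+(1+v)/n$.

It remains to treat $Z$. Put $u=v^{1/2}+v$. We have

$$Z-Z^{(i)}=\{(F_i-\mu)w\}(X_i)-\{(F_i-\mu)w\}(X_i')+\sum_{j\ne i}Q_{X_j}(F_j-F_j^{(i)}).\tag{3.15}$$

Take $\ell$ in (3.10) to be evaluation at a fixed point $x$. Then (3.3) and (3.4) give $\check f(x)-E\check f(x)\prec u$, uniformly in $x$. By (3.8), the same is true of $F_i(x)-\mu(x)$. Since $X_i$ and $X_i'$ are independent of $F_i$, the first two terms of (3.15) are $\prec u$.

With $S=\mathcal X\setminus\{X_i,X_j\}$,

$$F_j-F_j^{(i)}=\Delta_i-d_{X_j}d_{X_i}F_S+d_{X_j}d_{X_i'}F_S.$$

By (3.11) and (3.8), the last term of (3.15) therefore differs from $(P_n-P)(n\Delta_iw)$ by a quantity $\prec v$. Moreover,

$$|(P_n-P)(n\Delta_iw)|\le C\sup_\phi|(P_n-P)(\phi w)|,$$

where the supremum is over admissible atoms.

Consider an atom $\phi$ with centre $Y_m$ and nonrandom scale $\sigma$. Condition on $Y_m$ and, if $m\le n$, separate the summand in which $X_m$ is the argument. Bernstein's inequality gives

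$$(P_n-P)(\phi w)\prec(n\sigma^p)^{-1/2}+(n\sigma^p)^{-1}.$$

Take the maximum of the ratio of the two sides over $m$, over $L$, and over a grid of mesh $1/n$ for $\log\sigma$, with $\tau/(Cn)\le\sigma\le n\tau$. This maximum is $\prec1$. Moving $\sigma$ to the nearest grid point changes $\phi$ by at most $C(n\sigma^p)^{-1}$ in supremum norm. Since admissible scales exceed $\tau/(C\Lambda)$, the supremum over admissible atoms is $\prec u$.

Thus $Z-Z^{(i)}\prec u$, and (3.3) gives $Z/n\prec n^{-1/2}u$. Collecting the four terms and using (3.12), we conclude that

$$D\prec\delta(M).\tag{3.16}$$

*(vi) Uniformity in $\theta$.* Consider first the parameters with $n^{-4}\le g\le1$ and $n^{-5}\le\tau\le n^3$. On this set $D$, $W$ and $v$ are Lipschitz in $(g,\tau,\gamma)$, with a nonrandom constant bounded by a power of $n$. Indeed, all the $N$'s lie in $[1,Cn]$ and have $g$-derivative at most $Cn/g$, and all scales lie between fixed powers of $n$. Choose a grid of polynomial size so fine that $D$, $W$ and $v$ change by at most $n^{-2}$ on passing to the nearest grid point.

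Apply Markov's inequality with $q=(\log n)^2$ to (3.14) and (3.16), and then the Borel–Cantelli lemma. With probability 1, for all large $n$ and all grid points,

$$|D|+|W-M|\le\lambda_n\delta(M),$$

where $\lambda_n=(\log n)^{c''}$ and $c''\ge1$ depends only on $p$. This implies $M\le2W+C\lambda_n^2/n$.

Put $c=c''+1$. Then (3.1) follows on the set considered. By (3.12), we also have there

$$W\ge C^{-1}\min(v,1)-\eta_n^2.\tag{3.17}$$

We extend (3.1) and (3.17) to the rest of $\Theta$. The probability that two observations are within $n^{-4}$ of each other is $O(n^{-2})$. So, with probability 1, this does not happen for large $n$.

- If $g\le n^{-4}$, then $\nu$ and all the $N_{\mathcal X}(X_i)$ equal 1. For given $(\tau,\gamma)$, the estimators are the same as for $g=n^{-4}$.
- If $\tau<n^{-5}$, all bandwidths are at most $n^{-4}$. Then $\hat I=0$ and $|D|\le C$. With probability 1, some fixed $X_i$ is a density point of $G$. Its kernel alone gives $\int\check f^2w\ge C^{-1}n^{-2}\sigma_i^{-p}\ge C^{-1}n^2$ for large $n$. Hence $W\ge n$.
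- If $\tau>n^3$, then $\check f$ and $\check f_j$ are bounded by $Cn^{-2}$. So $W\to\int f^2w>0$ uniformly, and $D=-(P_n-P)(fw)+O(n^{-2})$. This is $o(\eta_n)$ with probability 1, by Hoeffding's inequality.

In each case (3.1) and (3.17) hold.

Finally, let $\theta\in\Theta_n$, and put $x=W(\hat\theta)^{1/2}$ and $y=W(\theta)^{1/2}$. By (3.1) and the choice of $\hat\theta$,

$$(1-2\eta_n)x^2-2\eta_nx\le(1+2\eta_n)y^2+2\eta_ny+5\eta_n^2.$$

Completing the squares gives $x\le(1+C\eta_n)y+C\eta_n$, which is (3.2). □

**Proof of Theorem 3.2.** By (3.2), it suffices to show that $\inf_{\Theta_n}W/\eta_n^2\to\infty$ with probability 1. By (3.17), $W/\eta_n^2\to\infty$ uniformly over $\tau\le C(\log n)^{-2c-1}$. Since $\tau\le Ch$, this proves (a).

For (b) it remains to consider $\tau>(\log n)^{-2c-1}$. Apply Bernstein's inequality to the numbers of observations in balls of dyadic radius about the $X_i$. With probability 1, for large $n$, we get $N_{\mathcal X}(X_i)\le C(\nu+\log n)$ for all $i$ and $g$. Hence all the bandwidths satisfy

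$$\sigma_i\ge s_n=(\log n)^{-2c-3}.$$

We detect the resulting oversmoothing with a subharmonic function. Take $\beta=1$ if $p=1$, $0<\beta<\min(\zeta,1)$ if $p=2$, and $\beta=-1$ if $p\ge3$. Put

$$V(t)=\beta^{-1}(1+t^2)^{\beta/2},\qquad R=n^{1/(2p+4)},\qquad\chi(x)=\{V(R)-V(|x|)\}_+.$$

The function $V$ is increasing, and the Laplacian of $V(|x|)$ equals

$$(1+|x|^2)^{\beta/2-2}\{p+(p+\beta-2)|x|^2\}>0.$$

Fix $R_0$ with $P(|X_1|\le R_0)>1/2$. Let $\Gamma(y,t)$ be $\chi(y)$ minus the mean of $\chi$ over the sphere with centre $y$ and radius $t$. For large $n$ we have three bounds.

- Suppose $|y|\le R/8$ and $t\le R/2$. The sphere lies in the ball of radius $R$, so subharmonicity gives $\Gamma\ge0$. If $|y|\le R_0$, it gives $\Gamma\ge C^{-1}\min(t^2,1)$.
- Suppose $|y|\le R/8$ and $t>R/2$. Then $\Gamma\ge V(3R/8)-V(|y|)\ge0$. This is at least $C^{-1}$ if $|y|\le R_0$.
- Suppose $|y|>R/8$. Then $\Gamma\ge-CR^\beta$. For $\beta>0$ this holds because $0\le\chi\le CR^\beta$. For $\beta=-1$ it holds because $\chi$ is within $1/R$ of the superharmonic function $V(R)-V(|x|)$.

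Since $K$ is spherically symmetric,

$$P_n\chi-\int\chi\check f=\frac1n\sum_i\int K(z)\,\Gamma(X_i,\sigma_i|z|)\,dz\ge C^{-1}s_n^2-CR^\beta P_n(|x|>R/8).$$

The last term is $O(R^{-1})$ if $p\ge3$. If $p\le2$ it is $O(R^{\beta-\zeta})$, by Markov's inequality and the strong law. Also $(P_n-P)\chi=O(Rn^{-1/2}\log n)$ with probability 1, by Hoeffding's inequality. All these terms are $o(s_n^2)$ and do not depend on $\theta$.

Since $\|\chi\|_2\le CR^{1+p/2}=Cn^{1/4}$, we obtain

$$Cn^{1/4}W^{1/2}\ge\int\chi(f-\check f)\ge C^{-1}s_n^2.$$

Thus $W\ge C^{-1}n^{-1/2}s_n^4$ uniformly over the remaining parameters, and this is of larger order than $\eta_n^2$. □

## References

[1] Abramson, I. S. (1982). On bandwidth variation in kernel estimates—a square root law. *Ann. Statist.* **10** 1217–1223.

[2] Austern, M. and Zhou, W. (2020). Asymptotics of cross-validation. arXiv:2001.11111.

[3] Boucheron, S., Bousquet, O., Lugosi, G. and Massart, P. (2005). Moment inequalities for functions of independent random variables. *Ann. Probab.* **33** 514–560.

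[4] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *J. Mach. Learn. Res.* **2** 499–526.

[5] Celisse, A. (2014). Optimal cross-validation in density estimation with the $L^2$-loss. *Ann. Statist.* **42** 1879–1910.

[6] Dalelane, C. (2005). Exact oracle inequality for a sharp adaptive kernel density estimator. arXiv:math/0504382.

[7] de Haan, L. and Ferreira, A. (2006). *Extreme Value Theory: An Introduction.* Springer, New York.

[8] Devroye, L. and Wagner, T. J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.* **8** 231–239.

[9] Giné, E. and Sang, H. (2013). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. *IMS Collections* **9** 128–149.

[10] Hall, P. (1983). Large sample optimality of least squares cross-validation in density estimation. *Ann. Statist.* **11** 1156–1174.

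[11] Hall, P. (1992). On global properties of variable bandwidth density estimators. *Ann. Statist.* **20** 762–778.

[12] Hall, P., Hu, T. C. and Marron, J. S. (1995). Improved variable window kernel estimates of probability densities. *Ann. Statist.* **23** 1–10.

[13] Marron, J. S. (1987). A comparison of cross-validation techniques in density estimation. *Ann. Statist.* **15** 152–162.

[14] McKay, I. J. (1993). A note on bias reduction in variable-kernel density estimates. *Canad. J. Statist.* **21** 367–375.

[15] Nakarmi, J. and Sang, H. (2017). Central limit theorem for the variable bandwidth kernel density estimators. arXiv:1712.00541.

[16] Silverman, B. W. (1986). *Density Estimation for Statistics and Data Analysis.* Chapman and Hall, London.

[17] Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* **5** 595–620.

[18] Stone, C. J. (1984). An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** 1285–1297.

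[19] Terrell, G. R. and Scott, D. W. (1992). Variable kernel density estimation. *Ann. Statist.* **20** 1236–1265.

[20] van Lieshout, M. N. M. (2022). Non-parametric adaptive bandwidth selection for kernel estimators of spatial intensity functions. arXiv:2210.11902.
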